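# EXACT MULTIPLIERS AND SMOOTH SCALARIZATION IN GENERIC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** On considère un problème lisse, en dimension finie, à $m$ objectifs ordonnés composante par composante. Après presque toute perturbation affine des données, les minima locaux faibles qui ne minimisent localement aucune scalarisation croissante de classe $C^1$ à gradient non nul forment un ensemble de dimension au plus $m-6$. Pour le Lagrangien augmenté de Malivert la borne est $m-7$. Ces bornes sont atteintes de façon stable.

**ABSTRACT.** We ask when a single multiplier accounts for a nonconvex Pareto minimum. The problems are smooth and finite dimensional, with $m$ objectives ordered componentwise and finitely many constraints. After almost every affine perturbation of the data, the local weak minima which locally minimize no monotone $C^1$ scalarization with nonzero gradient form a set of dimension at most $m-6$. For $m\le5$ this gives a necessary and sufficient optimality condition without convexity. For Malivert's augmented Lagrangian the bound is $m-7$. Both bounds are attained on open sets of problems, and we find all the dimensions in which generic exceptions occur. With $n$ variables and no constraints, smooth scalarization generically reaches every local weak minimum if and only if $n\le3$ or $n\ge 2m-7$.

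**1. Introduction.** A multiplier rule makes a solution a critical point of a Lagrangian. Without convexity the solution need not minimize that function, and the rule is not sufficient. In [Malivert, Th. 3.9] it is proposed to recover minimality by adding an arbitrarily small multiple of the distance between the *values* of the data at the current point and at the solution. We call a multiplier with this property exact. The surjectivity hypothesis printed there cannot hold together with the conclusion, because a nonzero multiplier is nonpositive on the set which is assumed to fill the space. It therefore remains to find when exact multipliers exist. We also study strongly exact multipliers, for which only increases of the objectives and violations of the constraints are penalized. At a strict minimum these are the gradients of smooth monotone scalarizations.

The classical results rest on nondegeneracy. The quadratic augmented Lagrangian has a local minimum under a second order sufficient condition with one multiplier [Rockafellar]. Second order sufficiency is generic for one objective [Spingarn/Rockafellar], [Drusvyatskiy/Ioffe/Lewis]. With several objectives the solutions form a continuum, and degenerate ones survive perturbation [Smale], [Wan]. For generic mappings Smale's assumption of corank at most one is guaranteed when $n>2m-4$. In higher corank it may happen that no single multiplier satisfies even the second order necessary condition [Arutyunov], [Anitescu]. Positive results on that condition are given in [Baccari/Trad] and [Mascarenhas]. They rely on the convexity of the range of two quadratic forms [Dines], [Yuan], and they concern the Hessian of the Lagrangian, not its minimality. The usual scalarizations which reach every nonconvex minimum are nonsmooth, or keep bounds on the objectives as constraints; see for instance [Lampariello et al.].

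Our main result concerns smooth finite dimensional problems with the componentwise order. After almost every affine perturbation, every local weak minimum has a strongly exact multiplier if $m\le5$, and an exact one if $m\le6$. For each number of variables, objectives and constraints we obtain the best bound on the dimension of the exceptional set. The same bounds are optimal for the second order conditions with one multiplier. In scalar programming it follows that, under the Mangasarian–Fromovitz condition, one multiplier satisfies the classical second order condition at each local minimum of a generic family with at most four parameters. This fails with five.

Section 2 extends Dines's theorem to the limiting directions of certain degenerate mappings and estimates the set where the extension does not apply. Section 3 produces the multipliers, Section 4 treats sufficiency and scalarization, and Section 5 shows that the bounds are attained.

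The data $f:\mathbf R^n\to\mathbf R^m$, $g:\mathbf R^n\to\mathbf R^l$, $p:\mathbf R^n\to\mathbf R^q$ are of class $C^\infty$, and norms are Euclidean. The problem is

$$\min\{f(x)\mid g(x)\le0,\ p(x)=0\}.\tag{$\mathcal P$}$$

A feasible point $x_0$ is a *local weak minimum* if no feasible $x$ near $x_0$ has $f_i(x)<f_i(x_0)$ for all $i$. It is a *strict local minimum* if no feasible $x\ne x_0$ near $x_0$ has $f(x)\le f(x_0)$. Let $I$ be the set of inequalities active at $x_0$, and put

$$F=(f-f(x_0),\,g_I,\,p).$$

We index the components of $F$ by $\mathcal A$ and those of $p$ by $E\subset\mathcal A$. We set

$$C=\{y\in\mathbf R^{\mathcal A}\mid y\ge0,\ y_E=0\},\qquad \Delta(y)=\operatorname{dist}(y,-C).$$

A *multiplier* is a nonzero functional $\Lambda$, nonnegative on $C$, such that $\Lambda F'(x_0)=0$. Its part acting on $f$ is denoted by $\lambda$. It is *exact* if, for every $\delta>0$, the point $x_0$ is an unconstrained local minimum of

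$$\Lambda F(x)+\delta\|F(x)\|.$$

It is *strongly exact* if the same holds for

$$\Lambda F(x)+\delta\,\Delta(F(x)).$$

The second property implies the first. Dimension means Hausdorff dimension, and a negative bound on it means that the set is empty.

**1.1 PROPOSITION.** *An exact multiplier satisfies*

$$\Lambda F''(x_0)(h,h)\ge0\quad\text{whenever }F'(x_0)h=0,\tag{1.1}$$

*and a strongly exact multiplier satisfies*

$$\Lambda F''(x_0)(h,h)\ge0\quad\text{whenever }F'(x_0)h\in-C.\tag{1.2}$$

PROOF: Along $x_0+th$, $t>0$, the term multiplied by $\delta$ is $O(t^2)$. Divide by $t^2$, then let $t$ and $\delta$ tend to $0$ in this order. $\square$

**1.2 EXAMPLE.** On $\mathbf R^2$ put $a=x_1^2+x_2^2$, $b=2(x_1^2-x_2^2)$ and $f_\pm=a^2-b^2\pm2ab$. Since $|b|\le2a$, we have $\max(f_+,f_-)\ge a^2$, so $0$ is a strict minimum. By homogeneity an exact multiplier would be nonnegative on the range of $f$. This range contains $(1,-7)$ and $(-7,1)$, so there is none. Some regularity is thus needed even with two objectives.

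**2. Regularity conditions.** Take $x_0=0$. For $E\subset J\subset\mathcal A$, let $F_J$ consist of the components in $J$. Let $K_J$ be the kernel of $F_J'(0)$, let $V_J$ be the orthogonal complement of its range, and let $P_J$ be the orthogonal projection onto $V_J$. Put

$$k_J=\dim K_J,\qquad r_J=\dim V_J,\qquad Q_J=\tfrac12P_JF_J''(0)|_{K_J\times K_J},$$

$$j_J=\dim\{h\in K_J\mid Q_J(h,\cdot)=0\}.$$

We write $Q(h)$ for $Q(h,h)$ and omit the subscript $J$ when it is fixed.

The mapping $u=F_J-P_JF_J$ is a submersion at $0$ onto the range of $F_J'(0)$. Complete it to local coordinates $(u,y)$, with $y\in\mathbf R^k$. Then

$$F_J=u+G(u,y),\qquad G=P_JF_J,\qquad G'(0)=0.\tag{2.1}$$

The mapping $\varphi(y)=G(0,y)$ has quadratic part $Q$. Let $\mathfrak a$ be the ideal of formal power series in $y$ generated by the components of $\varphi$ and their first partial derivatives. Its codimension $a_J$ does not depend on the choice of $y$.

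If $j=0$ then $a=1$. If $j=1$, then $k-1$ of these partial derivatives have independent differentials at $0$. Taking them as coordinates $\xi$ and writing $y=(\xi,z)$, we get

$$\mathfrak a=(\xi,z^a),\qquad 2\le a\le\infty,\tag{2.2}$$

where $z^\infty=0$. In these coordinates $Q$ depends only on $\xi$, and $Q(\xi,\cdot)\neq0$ for $\xi\ne0$.

We call $J$ *regular* if one of the following holds:

- (R1) $r_J\le1$.
- (R2) $k_J\le1$ and $a_J<\infty$.
- (R3) $J=\mathcal A$, $r_J=2$, $j_J\le1$ and $a_J<\infty$.
- (R4) $\mathcal A\setminus J$ has one element, $r_J=r_{\mathcal A}=2$ and $j_J=j_{\mathcal A}=0$.

Let $\mathcal W$ be the set of limits

$$w=\lim F(x_\nu)/\varepsilon_\nu,\qquad x_\nu\to0,\quad\varepsilon_\nu\to0^+,$$

whose components are finite on $E$ and belong to $[-\infty,\infty)$ elsewhere. We shall show that regularity implies the convexity of the cone

$$T_J=\{P_Jw_J\mid w\in\mathcal W,\ w_J\text{ finite}\}.$$

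**2.1 LEMMA.** *Let $Z$ be $\{0\}$, $[0,\infty)$ or $\mathbf R$. Let $c>0$ and $\rho=\|\xi\|+|z|^c$. Let $\varphi(\xi,z)$ be smooth and $H(\xi,z)$ polynomial, both with values in $\mathbf R^2$, and suppose that $H(t\xi,t^{1/c}z)=t^2H(\xi,z)$ for $t>0$. Assume that, for $z\in Z$:*

- *(i) $\varphi-H=o(\rho^2)$ and $\partial_\xi(\varphi-H)=o(\rho)$ at the origin;*
- *(ii) the range of $H$ is convex;*
- *(iii) $\partial_\xi H\ne0$ at every zero of $H$ other than the origin.*

*Then the set $T$ of finite limits of $\varphi(\xi_\nu,z_\nu)/\varepsilon_\nu$, where $(\xi_\nu,z_\nu)\to0$, $z_\nu\in Z$ and $\varepsilon_\nu\to0^+$, is a closed convex cone.*

PROOF: The set $T$ is a closed cone. By (i) it contains the closure $T_0$ of the range of $H$. Suppose that

$$w=\lim\varphi(\xi_\nu,z_\nu)/\varepsilon_\nu\in T\setminus T_0.$$

Choose a functional $\theta$, nonnegative on $T_0$, with $\theta w<0$. Let $\rho_\nu$ be the value of $\rho$ at $(\xi_\nu,z_\nu)$. Along a subsequence $(\xi_\nu/\rho_\nu,z_\nu/\rho_\nu^{1/c})$ tends to a point $\zeta\ne0$. Since $\theta H\ge0$ and $\theta w<0$, (i) gives $\varepsilon_\nu=o(\rho_\nu^2)$. Consequently $H(\zeta)=0$.

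By (iii) there is $h$ with $e=\partial_\xi H(\zeta)h\ne0$. The function $\theta H$ is minimal at $\zeta$, so $e$ spans $\ker\theta$. Difference quotients of $H$ at $\zeta$ show that $\pm e\in T_0$. Thus $T_0$ is the line $\ker\theta$ or a half-plane bounded by it. In particular this line does not depend on $w$.

For $\|\xi-\xi_\nu\|=o(\rho_\nu)$ we have $\partial_\xi\varphi(\xi,z_\nu)h=\rho_\nu(e+o(1))$. Hence, for each $\tau\in\mathbf R$,

$$\varepsilon_\nu^{-1}\varphi(\xi_\nu+\tau\varepsilon_\nu\rho_\nu^{-1}h,\,z_\nu)\longrightarrow w+\tau e.$$

It follows that $T$ contains the half-plane $\{\theta\le0\}$. So either $T=T_0$, or $T$ is a union of closed half-planes with the same boundary. In both cases it is convex. $\square$

We shall check (ii) by the theorem of [Dines]: the range of a homogeneous quadratic mapping into $\mathbf R^2$ is convex. Such a mapping is even, so it has the same range on any closed half-space through the origin.

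**2.2 PROPOSITION.** *If $J$ is regular, then $T_J$ is a closed convex cone. Moreover $T_J$ is contained in a line, or $V_J$ is a plane.*

PROOF: If $F_J(u_\nu,y_\nu)=O(\varepsilon_\nu)$, then $u_\nu=O(\varepsilon_\nu)$, and (2.1) gives

$$P_JF_J(u_\nu,y_\nu)=\varphi(y_\nu)+o(\varepsilon_\nu).$$

Every element of $T_J$ is therefore a limit of $\varphi(y_\nu)/\varepsilon_\nu$. The converse holds when $J=\mathcal A$, by taking $u_\nu=0$.

Under (R1) the cone $T_J$ lies in a line. Under (R2) it is $\{0\}$, or lies in the line spanned by the first nonzero Taylor coefficient of $\varphi$. This settles both cases.

Assume (R3). If $j=0$, apply Lemma 2.1 with $\xi=y$, $Z=\{0\}$ and $H=Q$. If $j=1$, use (2.2) and take $Z=\mathbf R$. Taylor's formula gives

$$\varphi(\xi,z)=\varphi(0,z)+\bigl(z^aB+O(z^{a+1})\bigr)\xi+Q(\xi)+o(\|\xi\|^2)$$

with $B$ linear, and the corresponding expansion of $\partial_\xi\varphi$. Let $b\le\infty$ be the order of $\varphi(0,z)$.

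If $b<2a$, let $v\ne0$ be the leading coefficient of $\varphi(0,z)$ and take

$$c=b/2,\qquad H=Q(\xi)+z^bv.$$

Condition (i) holds because $a>c$. The range of $H$ is a sum of two convex sets. A nonzero zero of $H$ has $\xi\ne0$, which gives (iii).

If $b\ge2a$, let $v$ be the coefficient of $z^{2a}$ in $\varphi(0,z)$ and take

$$c=a,\qquad H=Q(\xi)+z^aB\xi+z^{2a}v.$$

Then (i) holds, and so does (ii), since $H$ is quadratic in $(\xi,z^a)$. If (iii) failed, there would be $\eta$ with $2Q(\eta,\cdot)+B=0$. Along the curve $(t^a\eta,t)$ we would have

$$\varphi=O(t^{2a}),\qquad\partial_\xi\varphi=O(t^{a+1}),\qquad\partial_z\varphi=O(t^{2a-1}).$$

As $a\ge2$, every element of $\mathfrak a$ would have order at least $a+1$ on this curve. This contradicts $z^a\in\mathfrak a$.

Assume (R4), with $\mathcal A\setminus J=\{i\}$. Since $r_J=r_{\mathcal A}$, the functional $F_i'(0)$ does not vanish on $K_J$. We may therefore choose $y=(\xi,z)$ with $z=-F_i$. A sequence defining an element of $\mathcal W$ has $z_\nu\ge-O(\varepsilon_\nu)$, and replacing $z_\nu$ by its positive part changes $\varphi$ by $o(\varepsilon_\nu)$. Conversely, if $z_\nu\ge0$, then $F_i/\varepsilon_\nu$ has a limit in $[-\infty,0]$ along a subsequence. Thus $T_J$ is the set $T$ of Lemma 2.1 for $Z=[0,\infty)$.

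Take $c=1$ and $H=Q_J$; only (iii) needs proof. Suppose that $h\ne0$, that $Q_J(h)=0$, and that $Q_J(h,\cdot)$ vanishes on $K_{\mathcal A}=\{z=0\}$. The restriction of $Q_J$ to this hyperplane is $Q_{\mathcal A}$. If $h\in K_{\mathcal A}$, this contradicts $j_{\mathcal A}=0$. Otherwise $Q_J(h,\cdot)$ vanishes on $K_{\mathcal A}+\mathbf Rh=K_J$, which contradicts $j_J=0$. $\square$

We next estimate how often regularity fails. There are two settings.

- (G1) The problem is fixed and $d=0$. We add an affine mapping to $(f,g,p)$.
- (G2) The data depend smoothly on $(x,t)\in\mathbf R^n\times\mathbf R^d$. We add a polynomial mapping in $x$ of degree at most $n+2(m+l+q+d)+1$.

"Almost every" refers to Lebesgue measure on the coefficients. Write $\Phi$ for the perturbed mapping $(f,g,p)$. For any set $J$ of its components, the numbers $r_J,k_J,j_J,a_J$ are defined at every $(x,t)$ from the germ of $\Phi_J(\cdot,t)-\Phi_J(x,t)$. Codimensions are taken in $\mathbf R^{n+d}$.

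For (G1) we use the generic projection theorem of [Mather], in the form of [Ichiki]: *given a smooth mapping on $\mathbf R^n$ and a Thom–Boardman stratum, or a contact class of jets or multijets, almost every linear perturbation of the mapping is transverse to it.*

**2.3 PROPOSITION.** *In either setting, almost every perturbation has the following properties for all $J$.*

- *(i) The set where $(r_J,k_J)=(r,k)$ has codimension at least $rk$. The set where $(r_J,k_J,j_J)=(2,k,j)$ has codimension at least $2k+j(k+1)$.*
- *(ii) We have $a_J<\infty$ wherever $r_J\ge1$ and $j_J\le1$.*
- *(iii) Let $J'=J\cup\{i\}$ with $i\notin J$. The set where $r_J=r_{J'}=2$, $k_J=k\ge2$, $j_J=0$ and $j_{J'}\ge1$ has codimension at least $2k+2$.*
- *(iv) For every $t$, each fibre of $\Phi_J(\cdot,t)$ contains only finitely many points with $r_J\ge1$.*

PROOF: In (G2) the perturbations prescribe freely all the jets and multijets used below, so Sard's theorem gives transversality to any given submanifold. In (G1) we use the theorem just quoted.

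The germ (2.1) generates the ideal $(u,\varphi)$, whose critical Jacobian extension is $(u)+\mathfrak a$. Its Thom–Boardman symbol therefore begins with $(k,j)$. If $j=1$ and $a=\infty$, the symbol is $(k,1,1,\dots)$ by (2.2). The codimension formula of [Boardman] gives the numbers in (i). For the symbol $(k,1,\dots,1)$ with $s$ entries and $r\ge1$, it gives

$$rks-(k-1)(s-1)\ge s.$$

Taking $s=n+d+1$ proves (ii).

For (iv), consider $s$ first order jets at distinct points, with a common value and with prescribed ranks smaller than $|J|$. They form a contact class of codimension at least

$$(s-1)|J|+s(n-|J|+1)=sn+s-|J|.$$

This exceeds $sn+d$ for $s=|J|+d+1$, so the class is avoided.

In (iii), $K_{J'}$ is the kernel of the nonzero functional $\ell=\Phi_i'|_{K_J}$, and $Q_{J'}$ is the restriction of $Q_J$. Pairs of quadratic forms in $k-1$ variables with a common kernel have codimension $k$. In (G2) the set in question thus has codimension at least $3k\ge2k+2$. In (G1), part (i) applied to $J'$ gives codimension at least $3k-2$, which suffices for $k\ge4$.

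There remain $k=2,3$ in (G1). At a point of the set there are $h\ne0$ and $v\ne0$ with

$$\ell h=0,\qquad Q_J(h,\cdot)=\ell(\cdot)v.\tag{2.3}$$

Once the lines of $h$ and $v$ are fixed, this imposes $k+1$ linear conditions on $Q_J$. The two lines depend on $k$ parameters. Hence the orbit of $Q_J$ under $GL(k)\times GL(2)$ has positive codimension. For $k\le3$ there are finitely many orbits, by the classification of pencils of binary forms and of conics, and they correspond to contact classes of second order jets. Our set therefore lies in finitely many manifolds $Y$ of codimension at least $2k+1$, which depend only on $\Phi_J$.

Locally on $Y$, smooth frames turn $Q_J$ into a fixed pair $(Q_1,Q_2)$. By (2.3),

$$\ell\in\bigcup_{s=1,2}\{Q_s(h,\cdot)\mid Q_s(h)=0\},$$

a semialgebraic set with empty interior. The linear perturbation of $\Phi_i$ moves $\ell$ freely without changing $Y$. By Sard's theorem this condition almost surely lowers the dimension by at least one more. $\square$

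**3. Necessary optimality conditions.** We use the convention $0\cdot(-\infty)=0$. The first lemma corrects an approximate solution by Ljusternik's theorem, as in the argument of [Malivert, Th. 3.9].

**3.1 LEMMA.** *Let $0$ be a local weak minimum with $p'(0)$ surjective. For every $w\in\mathcal W$ there is a multiplier $\Lambda$ with $\Lambda w\ge0$.*

PROOF: Let $w=\lim F(x_\nu)/\varepsilon_\nu$, and let $J$ index its finite components. Consider the convex sets

$$w_J+F_J'(0)\mathbf R^n\qquad\text{and}\qquad\{y\in\mathbf R^J\mid y_E=0,\ y_i<0\text{ for }i\in J\setminus E\}.$$

Suppose that they meet at $w_J+F_J'(0)h$. Then $p(x_\nu+\varepsilon_\nu h)=o(\varepsilon_\nu)$. By surjectivity there are points $x_\nu'=x_\nu+\varepsilon_\nu h+o(\varepsilon_\nu)$ with $p(x_\nu')=0$. For large $\nu$, all components of $F(x_\nu')$ outside $E$ are negative. This contradicts minimality.

A nonzero functional therefore separates the two sets. Extended by zero outside $J$, it is the required multiplier. $\square$

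This multiplier depends on $w$. We now remove the dependence.

**3.2 THEOREM.** *Let $x_0$ be a local weak minimum with $p'(x_0)$ surjective.*

- *(i) If $\mathcal A$ is regular, there is an exact multiplier.*
- *(ii) If $E\cup\operatorname{supp}\Lambda$ is regular for every multiplier $\Lambda$, there is a strongly exact multiplier.*

PROOF: Take $x_0=0$. Let $C_J$ be the projection of $C$ on $\mathbf R^J$, and put $\Gamma_J=P_JC_J$. The nonzero elements of the dual cone of $\Gamma_J$ in $V_J$ are the multipliers supported in $J$. This dual cone contains no line, because $p'(0)$ is surjective. Hence $\Gamma_J$ has nonempty interior in $V_J$.

(i) By Lemma 3.1, $T_{\mathcal A}$ does not meet $-\operatorname{int}\Gamma_{\mathcal A}$. By Proposition 2.2 and separation, some multiplier $\Lambda$ is nonnegative on $T_{\mathcal A}$. Suppose that $\Lambda F(x_\nu)<-\delta\|F(x_\nu)\|$ along a sequence $x_\nu\to0$. A cluster point $w$ of $F(x_\nu)/\|F(x_\nu)\|$ then belongs to $\mathcal W$ and satisfies $\Lambda P_{\mathcal A}w\le-\delta$, a contradiction.

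(ii) By Lemma 3.1 we can choose a minimal set $J\supset E$ with the following property:

$$\text{for each }w\in\mathcal W,\text{ some multiplier supported in }J\text{ has }\Lambda w\ge0.\tag{3.1}$$

Surjectivity gives $J\ne E$. By minimality each index of $J\setminus E$ occurs in some multiplier supported in $J$. Adding these, we obtain a multiplier $\Lambda^*$ supported in $J$ and positive on $J\setminus E$. Thus $J$ is regular, and $\Lambda^*$ is positive on $\Gamma_J\setminus\{0\}$. By (3.1), $T_J$ does not meet $-\operatorname{int}\Gamma_J$. We claim that

$$T_J\cap(-\Gamma_J)=\{0\}.\tag{3.2}$$

Suppose not. By Proposition 2.2 the intersection is a pointed convex cone which lies in a line or has empty interior in a plane. It is therefore a ray $\mathbf R_+v$. Write $v=-P_Jc$ with $c\in C_J\setminus\{0\}$, and put $J'=J\setminus\operatorname{supp}c$. A multiplier supported in $J$ is supported in $J'$ exactly when it vanishes on $v$. We show that $J'$ satisfies (3.1).

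Separation gives a multiplier $\Lambda^0$ supported in $J$ and nonnegative on $T_J$. Necessarily $\Lambda^0v=0$. This multiplier serves for every $w\in\mathcal W$ with $w_J$ finite.

Now let $w=\lim F(x_\nu)/\varepsilon_\nu$ have an infinite component in $J$. Then $\|F_J(x_\nu)\|/\varepsilon_\nu\to\infty$. Along a subsequence,

$$F(x_\nu)/\|F_J(x_\nu)\|\longrightarrow w'\in\mathcal W.$$

The vector $w'_J$ belongs to $-C_J\setminus\{0\}$ and is supported where $w=-\infty$. As $\Lambda^*w_J'<0$, the vector $P_Jw_J'$ is a positive multiple of $v$. The multiplier which (3.1) provides for $w$ vanishes where $w=-\infty$. It therefore vanishes on $w_J'$, and so on $v$. Thus $J'$ satisfies (3.1), contrary to minimality. This proves (3.2).

Separate the closed convex cone $T_J$ strictly from a compact base of $-\Gamma_J$. We obtain a multiplier $\Lambda$ supported in $J$, nonnegative on $T_J$, with $\Lambda_i>0$ for $i\in J\setminus E$. If it were not strongly exact, there would be $\delta>0$ and $x_\nu\to0$ with

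$$\varepsilon_\nu:=-\Lambda F(x_\nu)>\delta\,\Delta(F(x_\nu)).$$

The equality components of $F(x_\nu)$ and the positive parts of the others would be $O(\varepsilon_\nu)$. Positivity of $\Lambda$ on $J\setminus E$ would then give $F_J(x_\nu)=O(\varepsilon_\nu)$. A subsequence would produce an element of $T_J$ on which $\Lambda$ equals $-1$, a contradiction. $\square$

For an integer $N$ put

$$\alpha(N)=\min\{3N-2m-4,\ 3m-2N-9\},\qquad\beta(N)=\min\{N-4,\ 2m-N-8\}.$$

The largest values are $\alpha(m-1)=m-7$ and $\beta(m-2)=m-6$. We can now state the main result.

**3.3 THEOREM.** *In either setting (G1) or (G2), almost every perturbation has the following properties. Fix a set $I$ of inequality constraints and put $N=n-q-|I|$. Consider the pairs $(x,t)$ such that $x$ is a local weak minimum with active set $I$ and $\partial_xp(x,t)$ is surjective.*

- *(i) Those with no exact multiplier form a set of dimension at most $\alpha(N)+d\le m+d-7$.*
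- *(ii) Those with no strongly exact multiplier form a set of dimension at most $\beta(N)+d\le m+d-6$.*
- *(iii) All of them are strict local minima.*

*In (G1) the active constraints have independent gradients at every feasible point. The surjectivity assumption is then automatic, and every multiplier has $\lambda\ne0$.*

PROOF: The sets in Proposition 2.3 do not depend on the constant term of the perturbation. For almost every constant term, imposing the $q+|I|$ equations $g_I=0$, $p=0$ lowers their dimension bounds by $q+|I|$ [Federer, 2.10.25]. A set of codimension $c$ thus contributes dimension at most $N+d-c$. (All these sets are slices of $\sigma$-compact sets, so the exceptional sets of coefficients are measurable and Fubini's theorem applies.) The last assertion of the theorem follows from Sard's theorem applied to $(g_I,p)$.

Put $\sigma=N-m$. If $J$ omits $s$ indices of $\mathcal A$, then

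$$k_J-r_J=\sigma+s.$$

By Proposition 2.3(ii), a set $J$ which is not regular has $r_J\ge2$ and $k_J\ge2$.

(i) By Theorem 3.2 we need only consider points where $\mathcal A$ is not regular. If $r\ge3$, the codimension is at least

$$rk\ge\max\{3k,2r\}\ge\max\{3\sigma+9,\ 4-2\sigma\}=N-\alpha(N).$$

Otherwise $r=2$, $j\ge2$ and $\sigma\ge0$. The codimension is then at least $4k+2=4\sigma+10$, which is larger.

(ii) Some $J$ is not regular. We show that the codimension is at least

$$\max\{4,\ 2\sigma+8\}=N-\beta(N).$$

- If $s\ge2$, it is at least $2k_J\ge2\max\{2,\sigma+4\}$.
- If $r_J\ge3$, it is at least $3\max\{2,\sigma+3\}$, which suffices.
- If $s=0$ and $r_J=2$, it is at least $4\sigma+10$ with $\sigma\ge0$, as above.
- If $s=1$ and $r_J=2$, then $k_J=\sigma+3\ge2$. When $r_{\mathcal A}=3$ we have $k_{\mathcal A}=k_J$, and the second case applies to $\mathcal A$. Otherwise (R4) fails because $j_J\ge1$ or $j_{\mathcal A}\ge1$. Parts (i) and (iii) of Proposition 2.3 give codimension at least $2k_J+2=2\sigma+8$.

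(iii) Fix $t$ and a local weak minimum $x_0$. Suppose that distinct points $x_\nu\to x_0$ satisfy $F(x_\nu)\in-C$. We may assume that $J=\{i\mid F_i(x_\nu)=0\}$ does not depend on $\nu$. If $F_J'(x_\nu)$ were surjective, there would be feasible points arbitrarily near $x_\nu$ at which every objective is smaller than at $x_0$. This is impossible for large $\nu$. One fibre of $F_J$ thus contains infinitely many points with $r_J\ge1$, contrary to Proposition 2.3(iv). $\square$

**4. Sufficient optimality conditions and smooth scalarization.** A *smooth scalarization* at a feasible point $x_0$ is a $C^1$ function $\Psi$ on $\mathbf R^{\mathcal A}$ such that $\Psi'(0)\ne0$, $\Psi(y+c)\ge\Psi(y)$ for $c\in C$, and $x_0$ is an unconstrained local minimum of $\Psi\circ F$.

**4.1 PROPOSITION.** *Let $x_0$ be feasible.*

- *(i) If there is a strongly exact multiplier with $\lambda\ne0$, then $x_0$ is a local weak minimum.*
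- *(ii) If $\Psi$ is a smooth scalarization, then $\Psi'(0)$ is a strongly exact multiplier.*
- *(iii) If $x_0$ is a strict local minimum, every strongly exact multiplier is the derivative at $0$ of a convex smooth scalarization.*

PROOF: (i) A feasible point which improves every objective has $\Delta(F(x))=0$ and $\Lambda F(x)<0$. There is no such point near $x_0$.

(ii) The functional $\Lambda=\Psi'(0)$ is a multiplier. Obtain $\tilde y$ from $F(x)$ by taking the positive part of each component $i\notin E$ with $\Lambda_i=0$. Near $x_0$ we have $\Psi(\tilde y)\ge\Psi(F(x))\ge\Psi(0)$, whence

$$\Lambda F(x)=\Lambda\tilde y\ge-o(\|\tilde y\|).$$

Moreover $\|\tilde y\|=O\bigl(\Delta(F(x))+|\Lambda F(x)|\bigr)$. At the points where $\Lambda F(x)<0$, it follows that $|\Lambda F(x)|=o(\Delta(F(x)))$.

(iii) Choose a small closed ball $B$ about $x_0$ on which $\Delta\circ F$ vanishes only at $x_0$. Put

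$$\eta(s)=\sup\Bigl(\{0\}\cup\Bigl\{-\frac{\Lambda F(x)}{\Delta(F(x))}\ \Big|\ x\in B,\ 0<\Delta(F(x))\le s\Bigr\}\Bigr).$$

This function is nondecreasing. By compactness and strong exactness it is bounded and tends to $0$ with $s$. Choose a continuous nondecreasing majorant $\tilde\eta$ with $\tilde\eta(0)=0$, and let $\omega(s)=\int_0^{2s}\tilde\eta$. Then $\omega$ is convex, nondecreasing and $C^1$, with $\omega'(0)=0$ and $\omega(s)\ge s\eta(s)$. The function

$$\Psi(y)=\Lambda y+\omega(\Delta(y))$$

has all the required properties. $\square$

**4.2 THEOREM.** *Suppose that $\beta(N)<0$ for every integer $N$ with $n-q-l\le N\le n-q$. This holds in particular if $m\le5$. After almost every affine perturbation of $(\mathcal P)$, the following are equivalent at every feasible point $x_0$:*

- *(i) $x_0$ is a local weak minimum;*
- *(ii) $x_0$ has a strongly exact multiplier;*
- *(iii) $x_0$ has a convex smooth scalarization.*

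PROOF: By Theorem 3.3, (i) implies both (ii) and strict minimality, and every multiplier has $\lambda\ne0$. Proposition 4.1 then gives (i) $\Rightarrow$ (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). $\square$

**4.3 REMARK.** Already for $m=3$ one cannot ask for a Lipschitz gradient, so a quadratic penalty does not suffice. Consider any smooth mapping $C^3$-close, near the origin, to

$$f(u,y)=(u,\ y^3+uy-u,\ -y).$$

Use $f_1$ and $-f_3$ as coordinates $(u,y)$. Centre them at the nearby point where $\partial_yf_2=\partial_y^2f_2=0$. Then

$$F_2=-au+buy+cy^3+O(u^2+|u|y^2+y^4),\qquad a,b,c>0.$$

This point is a local weak minimum, since $F_2>0$ for small $u<0<y$. Its multipliers are proportional to $(a,1,0)$. Along $u=-2cy^2/b$, $y>0$, we have

$$aF_1+F_2=-cy^3+O(y^4),\qquad\|(F_1,F_2)\|^2=O(y^4).$$

A scalarization with Lipschitz gradient would give $\Psi(F)\le\Psi(F_1,F_2,0)<\Psi(0)$, which is impossible.

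**5. The bounds are attained.** The quadratic mappings below are variants of the known counterexamples to the second order conditions with one multiplier. We place them in problems from which no small perturbation removes them. Closeness is measured in $C^2$ on the unit ball.

**5.1 THEOREM.** *(i) Let $n-q-l\le N\le n-q$ and $\alpha(N)\ge0$. There is a polynomial problem such that every sufficiently close smooth problem has an $\alpha(N)$-dimensional manifold of strict local minima at which no multiplier satisfies (1.1). At these points $n-q-N$ inequalities are active, and the gradients of the active constraints are independent. The same holds with $\beta$ and (1.2).*

*(ii) If $m+d\ge7$, there is, for suitable $n$ and $l$, an open set of $d$-parameter families with an $(m+d-7)$-dimensional manifold of strict local minima at which no multiplier satisfies (1.1). These minima satisfy the Mangasarian–Fromovitz condition. The same holds with $6$ in place of $7$ and with (1.2).*

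PROOF: We begin with $N$ variables and no constraints. Write $y=(y_1,y_2,y'')\in\mathbf R^k$.

For $\alpha$, take $(r,k)=(3,N-m+3)$ if $N\ge m-1$, and $(r,k)=(m-N+2,2)$ otherwise. Put

$$Q(y)=(\|y''\|^2-y_1^2-y_2^2,\ y_1^2-y_2^2,\ 2y_1y_2,\ 0,\dots,0)\in\mathbf R^r,$$

$$D=\mathbf R^k,\qquad h_+=(1,0,0),\qquad h_-=(0,1,0).$$

For $\beta$, take $r=2$ and $k=\max\{2,N-m+4\}$. Put

$$Q(y)=(y_1^2-y_2^2+\|y''\|^2,\ 2y_1y_2),$$

$$D=\{y\mid |y_2|\le2y_1\},\qquad h_\pm=(1,\pm\tfrac32,0).$$

Then $N-rk$ equals $\alpha(N)$, respectively $\beta(N)$. The number $m'=N-k+r$ is at least $r+1$. It equals $m$ in the first case and is at most $m-2$ in the second.

Choose $b_1,\dots,b_{m'}\in\mathbf R^{r-1}$ of norm at most $1/2$, with $b_1=0$ and with $0$ interior to their convex hull. Define $\pi:\mathbf R^{m'}\to\mathbf R^r$ by $\pi e_i=(1,b_i)$, and let $\Gamma=\pi\mathbf R_+^{m'}$. We have

$$Q(y)\notin-\Gamma\quad\text{for }y\in D\setminus\{0\},\qquad Q(h_+)+Q(h_-)\in-\operatorname{int}\Gamma.\tag{5.1}$$

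Indeed the sum is a negative multiple of $(1,0)$. In the first case $Q(y)\in-\Gamma$ implies

$$2(y_1^2+y_2^2)\le y_1^2+y_2^2-\|y''\|^2.$$

In the second it implies $4|y_1y_2|\le y_2^2-y_1^2-\|y''\|^2$, while $y_2^2\le2|y_1y_2|$ on $D$. Either way $y=0$.

The linear mapping $y\mapsto Q(y,\cdot)$ is injective, and $N\ge rk$. We can therefore choose linear mappings $L_i:\mathbf R^k\to\mathbf R^r$ such that

$$G(u,y)=Q(y)+\sum_{i=1}^{N-k}u_iL_iy$$

makes $(u,y)\mapsto\partial_yG(u,y)$ surjective onto the $r\times k$ matrices. Choose an isomorphism $S:\mathbf R^{N-k}\times\mathbf R^r\to\mathbf R^{m'}$ with $\pi S(u,v)=v$. The first $m'$ objectives are the components of $S(u,G(u,y))$. In the second case the remaining objectives are $y_2-2y_1$ and $-y_2-2y_1$, repeated if necessary.

To include constraints, add $q$ variables and require them to vanish. Add $n-q-N$ further variables $w_s$ with the constraints $-w_s\le0$, and add $\sum_s w_s$ to each of the first $m'$ objectives. Take the remaining inequalities to be $-1\le0$. Let $J$ consist of the first $m'$ objectives and all the active constraints. Extend $\pi$ to $\mathbf R^J$ by sending each basis vector of an inequality to $\sum_i(1,b_i)$ and each basis vector of an equality to $0$. Then $\pi F_J=G$ and $\pi C_J=\Gamma$.

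Near the origin, the conditions

$$\dim\ker F_J'(x)=k,\qquad g_I(x)=0,\qquad p(x)=0\tag{5.2}$$

are the vanishing of a Schur complement and of the constraints. By the choice of the $L_i$ these equations have independent differentials at $0$. For every close problem they define a nonempty manifold of dimension $N-rk$ near the origin.

Let $x$ be a point of this manifold, and let $\tilde F$ be the corresponding mapping for the perturbed problem. Since the rank is unchanged, there is $\tilde\pi$ close to $\pi$ whose kernel is the range of $\tilde F_J'(x)$. There is also $\iota:\mathbf R^k\to\ker\tilde F_J'(x)$ close to the inclusion. Put

$$\tilde Q(y)=\tfrac12\tilde\pi\tilde F_J''(x)(\iota y,\iota y),\qquad\tilde\Gamma=\tilde\pi C_J,\qquad\tilde D=\{y\mid\tilde F_i'(x)\iota y\le0\text{ for }i\notin J\}.$$

The generators of $\tilde\Gamma$ have positive first coordinates, bounded away from zero. By compactness (5.1) persists for $\tilde Q,\tilde\Gamma,\tilde D$. We also keep $\tilde F_i'(x)\iota h_\pm<0$ for $i\notin J$.

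Suppose that $x_\nu\to x$, $x_\nu\ne x$ and $\tilde F(x_\nu)\in-C$. A limit $h$ of $(x_\nu-x)/\|x_\nu-x\|$ satisfies $\tilde F'(x)h\in-C$. Applying the first coordinate of $\tilde\pi$ gives $\tilde F_J'(x)h=0$. Thus $h=\iota y$ with $y\in\tilde D\setminus\{0\}$, and

$$\tilde Q(y)=\lim\frac{\tilde\pi\tilde F_J(x_\nu)}{\|x_\nu-x\|^2}\in-\tilde\Gamma.$$

This contradicts (5.1), so $x$ is a strict local minimum.

Let $\Lambda$ be a multiplier at $x$. The identity $\Lambda\tilde F'(x)\iota h_+=0$ shows that it is supported in $J$. Hence $\Lambda=\theta\tilde\pi$, where $\theta\ne0$ is nonnegative on $\tilde\Gamma$. By (5.1), one of the numbers $\theta\tilde Q(h_\pm)$ is negative. This violates (1.1) in the first case and (1.2) in the second, and proves (i).

For (ii), take the unconstrained example with $m+d$ objectives and $N=m+d-1$, respectively $N=m+d-2$. Replace its last $d$ objectives by the constraints $f_{m+i}(x)-t_i\le0$. The equations (5.2) remain independent in $(x,t)$, and the argument above applies unchanged. Finally $\tilde\pi e_1$ is interior to $\tilde\Gamma$, so every multiplier has $\lambda_1>0$. This gives the Mangasarian–Fromovitz condition in its dual form. $\square$

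Combining Theorems 3.3, 4.2 and 5.1 with Propositions 1.1 and 4.1, we obtain the classifications announced at the beginning.

**5.2 COROLLARY.** *Fix $n$ and $m$, and consider problems without constraints. Call a property generic if, for every smooth $f:\mathbf R^n\to\mathbf R^m$ and almost every linear $A$, it holds at every local weak minimum of $f+A$.*

- *(i) The existence of a smooth scalarization is generic if and only if $n\le3$ or $n\ge2m-7$. The same is true for the existence of a strongly exact multiplier, and for that of a multiplier satisfying (1.2).*
- *(ii) The existence of an exact multiplier is generic if and only if $3n<2m+4$ or $2n>3m-9$. The same is true for the existence of a multiplier satisfying (1.1).*

The first exceptions are $(n,m)=(4,6)$ in (i) and $(n,m)=(6,7)$ in (ii).

**5.3 COROLLARY.** *Let $m=1$ in the setting (G2). If $d\le4$, then for almost every perturbation each local minimum satisfying the Mangasarian–Fromovitz condition has a multiplier with $\lambda=1$ which satisfies (1.2). If $d\le5$, the same holds with (1.1). For suitable $n$ and $l$, these conclusions fail on open sets of families with $d=5$ and $d=6$ respectively.*
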